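# The Price of Coherence in Conformal Prediction for Hierarchical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals for hierarchical data are expected to come with a point forecast that satisfies the aggregation constraints. Principato et al. (2026a) showed that this requirement costs nothing when residuals are i.i.d. and elliptical. We determine its cost under no distributional assumption. Start from intervals with coverage $1-\alpha$ at each of $m$ nodes, which may be moved but not lengthened. For every hierarchy, the worst-case loss of coverage lies between $(1-2\rho)D$ and $D$, where $D=(1-\alpha)\min\{\alpha,\rho\}$ and $\rho$ is the largest proportion of redundant nodes in a set of nodes. Over all hierarchies, the best coverage that can be guaranteed is exactly $(1-\alpha)^2$. The lower bounds persist when the distribution is known and lengths may grow by any fixed factor. Fixed projections, including MinT, can lose almost all coverage. Two randomized reconciliation steps approach the upper bound with $O(\log m)$ observations, both in split conformal prediction and on arbitrary time series.

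## 1 Introduction

This article identifies the distribution-free cost of reconciling prediction intervals, and gives procedures that pay no more than this cost.

### 1.1 Motivation

Forecasts for regions and for a whole country should add up, since decisions at both levels are based on them. Each forecast should also come with a short interval that is valid for its own series.

Principato et al. (2026a) meet both demands by inserting a projection in split conformal prediction [SCP]. With the minimum-trace [MinT] projection, no expected squared length increases (their Corollary 1). The result requires i.i.d. elliptical residuals with a known covariance matrix. Conformal prediction is mostly used when such assumptions cannot be trusted. This raises the question of what any reconciliation method, linear or not, can guarantee without them.

The obstacle is that intervals valid one at a time may contradict each other. With thousands of nodes at level 90%, hundreds of intervals miss at each prediction, and their product may contain no coherent vector. A union bound suggests a loss growing with $m$. We show that the worst-case loss is that of a single additional, independent chance to miss.

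### 1.2 Related work

**Forecast reconciliation.** The classical guarantees concern squared errors (Hyndman et al., 2011; van Erven and Cugliari, 2015; Wickramasuriya et al., 2019). Kolassa (2023) points out that coherence conflicts with other losses. Hu and Kang (2026) prove that affine reconciliation does not commute with marginal quantiles. Han et al. (2021) penalize incoherence in quantile regression, and Wang et al. (2026) reconcile through robust M-estimation. To our knowledge, the coverage lost by the best coherent method has not been quantified.

**Conformal prediction.** We use SCP (Vovk et al., 2005; Lei et al., 2018) in its nested form (Gupta et al., 2022). The closest work is Principato et al. (2026a), whose setting and component-wise objective we adopt. Principato et al. (2026b) study validity for time-varying hierarchies. Gibbs and Candès (2021) obtain long-run coverage for a single arbitrary series.

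**Ideas borrowed.** Predicting by a draw from the conditional distribution at most doubles an error rate; this goes back to Cover and Hart (1967). Controlling many objectives through one weighted inequality is the method of Blackwell (1956); see Lee et al. (2022) for a version with exponential weights. Zhang et al. (2023) reconcile while keeping a fixed set of forecasts unchanged. The two-point argument in Lemma 3 resembles proximity arguments for linear codes (Rothblum et al., 2013).

**Terminology clarification.** Coherence is required of the point forecast only. Interval endpoints need not add up.

### 1.3 Contributions and challenges

**Main contributions.**

- **The price of coherence.** We determine it for every hierarchy up to a factor $1-2\rho$, and exactly in the worst case (Theorem 1).
- **Efficiency without ellipticity.** We give a valid coherent SCP procedure that competes at each node with the best projection for that node, at an adjusted level (Theorem 2 and Corollary 1).
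- **Time series.** The same price is achieved for arbitrary sequences and changing constraints (Theorem 3).
- **Centered intervals.** Centering the intervals at the coherent forecast costs a factor 2 in length, which is optimal at every level (Theorem 4).

**Technical challenges.** The conditional distribution cannot be learned without assumptions, and coverage is not convex in the forecast. We therefore project in the space of coverage patterns, where a Pythagorean inequality holds for every outcome. The lower bounds must handle all nonlinear rules and any fixed inflation of the lengths. We reduce them to counting exact agreements between coherent vectors.

### 1.4 Outline

Section 2 states the objectives and algorithms. Section 3 determines the price of coherence, and Section 4 gives the finite-sample results. Full proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)^\top$, and $e_j$ is the $j$-th canonical vector. Both lengths and cardinalities are denoted by $|\cdot|$. For positive weights $w$ summing to 1, we let $\langle u,v\rangle_w=\sum_i w_iu_iv_i$, with norm $\|\cdot\|_w$.

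## 2 Objectives and methodology

**Setting.** Let $2\le n<m$, and let
$$H=\begin{bmatrix}\mathrm{Id}_n\\ H_{\rm sub}\end{bmatrix}$$
be a real $m\times n$ matrix with no null row. Its rows are the *nodes*, and the first $n$ are the *leaves*. Vectors of $V=\mathrm{Im}(H)$ are *coherent*. An observation $y\in V$ is predicted from features $x$.

For $S\subseteq[m]$, let $\mathrm{rk}(S)$ be the rank of the rows in $S$. The set $S$ is *independent* if $\mathrm{rk}(S)=|S|$.

**Definition 1.** The redundancy of a nonempty set $S$ is $r(S)=1-\mathrm{rk}(S)/|S|$. The redundancy of $H$ is $\rho=\max_S r(S)$.

**Example 1.** A total and its $m-1$ parts have $\rho=1/m$. For a tree in which the smallest number of children of an inner node is $b\ge2$, we have $1/(b+1)\le\rho<1/b$ (Appendix D).

### 2.1 Objectives, part 1: coherence and component-wise coverage

An *instance* is a distribution of $(x,y)$ together with compact *base intervals* $\widehat C_i(x)$, of midpoints $\widehat y_i(x)$ and lengths $\ell_i(x)$. It is *$\alpha$-valid* if
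$$\forall i\in[m],\qquad \mathbb P\big(y_i\in\widehat C_i(x)\big)\ge1-\alpha .$$
The base intervals may come from any method, including one that already shares information across nodes. We often omit the argument $x$.

**Definition 2.** A *coherent predictor* uses $x$ and an auxiliary variable $U$ independent of $(x,y)$. It outputs $\widetilde y\in V$ and intervals $\widetilde C_i$ such that $\widetilde y_i+a_i\in\widetilde C_i$, where the offsets $a_i$ depend only on $U$.

The variable $U$ stands for past data and randomization. Our algorithms use $a=0$, so that each interval contains its point forecast. Offsets are allowed so that the lower bounds also cover the signed-score intervals of Principato et al. (2026a).

### 2.2 Objectives, part 2: efficiency

We bound the lengths and measure the coverage that is lost.

**Definition 3.** For $\lambda\ge1$, the *price of coherence* is
$$\Delta_\lambda(H,\alpha)=1-\alpha-\inf\ \sup\ \min_{i\in[m]}\mathbb P\big(y_i\in\widetilde C_i\big).$$
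The infimum is over $\alpha$-valid instances. The supremum is over coherent predictors with $|\widetilde C_i|\le\lambda\,\ell_i(x)$ for all $i$ and $x$. These predictors may depend on the instance.

### 2.3 Methodology: randomized reconciliation

Given $\widetilde y$ and $L\ge0$, consider the closed intervals of length $L$ that contain $\widetilde y_i$. Let $\Gamma_i(L)$ be the one whose midpoint is closest to $\widehat y_i$. If $\widetilde y_i\ge\widehat y_i$, then
$$\Gamma_i(L)=\big[\max\{\widetilde y_i-L,\ \widehat y_i-L/2\},\ \max\{\widetilde y_i,\ \widehat y_i+L/2\}\big],$$
and the other case is symmetric. These intervals increase continuously to $\Gamma_i(+\infty)=\mathbb R$. Moreover, $\Gamma_i(\ell_i)=\widehat C_i$ whenever $\widetilde y_i\in\widehat C_i$. Hence
$$y_i\in\widehat C_i\ \text{ and }\ \widetilde y_i\in\widehat C_i\quad\Longrightarrow\quad y_i\in\Gamma_i(\ell_i).\tag{1}$$
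It remains to choose $\widetilde y$. The first method needs no data. The random set it uses exists by Lemma 2 in Appendix A.

> **Algorithm 1: Random projection**
>
> 1. Draw an independent set $I$ such that $\mathbb P(i\in I)=1-\rho$ for all $i$.
> 2. Extend $I$ to an independent set $B$ of size $n$. Let $H_B$ be the corresponding submatrix.
> 3. Return $\widetilde y=HH_B^{-1}\widehat y_B$ and $\widetilde C_i=\Gamma_i(\ell_i)$.

The second method learns which nodes need protection. The *pattern* of a vector $v$ is
$$\varphi(v)=\big(\mathbb 1\{v_i\in\widehat C_i\}\big)_{i\in[m]}\in\{0,1\}^m .$$
Let $\Pi$ be the convex hull of the finite set $\varphi(V)$. A subscript $t$ refers to the base intervals of round $t$.

> **Algorithm 2: Pattern projection**
>
> *Parameters:* level $c\in(0,1)$ and horizon $T$. Set $\eta=\sqrt{2\ln(m)/T}$ and $w_1=\mathbf 1/m$.
>
> For $t=1,\dots,T$:
>
> 1. Let $p_t$ be the projection of $2c\mathbf 1$ onto $\Pi_t$ in the norm $\|\cdot\|_{w_t}$.
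> 2. Write $p_t$ as a mixture of patterns, and draw $\widetilde y_t\in V$ accordingly, so that $\varphi_t(\widetilde y_t)$ has mean $p_t$.
> 3. Output $\widetilde y_t$ and $\widetilde C_{t,i}=\Gamma_{t,i}(\ell_{t,i})$.
> 4. Observe $y_t$ and set $d_{t,i}=(p_{t,i}-2c)\,\varphi_{t,i}(y_t)+c^2$.
> 5. Set $w_{t+1,i}$ proportional to $w_{t,i}\exp(-\eta d_{t,i})$.

Either method can be followed by conformal calibration.

> **Algorithm 3: Coherent component-wise SCP**
>
> *Parameters:* levels $1-\alpha$ and $c$; base intervals built on a training set; estimation and calibration sets of sizes $T_{\rm estim}$ and $T_{\rm calib}$.
>
> 1. If $c\le1-\rho$, let the rule $\mathcal R$ be Algorithm 1. Otherwise, run Algorithm 2 on the estimation set. The rule $\mathcal R$ then picks one of $w_1,\dots,w_{T_{\rm estim}}$ uniformly and performs steps 1–2 of Algorithm 2 with it.
> 2. Apply $\mathcal R$, with fresh randomness, to each calibration point and to the test point.
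> 3. Compute the calibration scores $s_{t,i}=\min\{L\ge0:y_{t,i}\in\Gamma_{t,i}(L)\}-\ell_{t,i}$.
> 4. Let $q_i$ be the $\lceil(T_{\rm calib}+1)(1-\alpha)\rceil$-th smallest score of node $i$, or $+\infty$ if there is none.
> 5. At the test point, return $\widetilde y$ and $\widetilde C_i=\Gamma_i(\max\{\ell_i+q_i,0\})$.

## 3 Analysis of the price of coherence

### 3.1 Fixed projections

Without ellipticity, the known efficiency guarantees do not hold up to any constant factor.

**Proposition 1.** Consider a total and its $m-1$ parts. For all $\lambda\ge1$ and $\varepsilon>0$, there is a $(1/m)$-valid instance with base lengths 1 such that the following holds.

1. The residual $y-\widehat y$ is bounded and symmetric, with covariance matrix a positive multiple of $\mathrm{Id}_m$.
2. For every projection $P$ onto $V$ and every $a\in\mathbb R^m$, one of the intervals $(P\widehat y)_i+[a_i,a_i+\lambda]$ has coverage at most $1/m+\varepsilon$.
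3. For the MinT projection, all these intervals have coverage at most $\varepsilon$.

### 3.2 Main result

**Theorem 1.** Let $\alpha\in(0,1)$ and $\lambda\ge1$. For every structural matrix $H$,
$$(1-2\rho)\,D\ \le\ \Delta_\lambda(H,\alpha)\ \le\ D,\qquad\text{where}\quad D=(1-\alpha)\min\{\alpha,\rho\}.$$
In addition:

- **(a)** If no two rows are proportional and $\alpha\le1/4$, then $\Delta_\lambda(H,\alpha)\ge D/3$.
- **(b)** If any $n$ rows are independent and $\alpha\ge\rho+1/m$, then $\Delta_\lambda(H,\alpha)=D$.
- **(c)** We have $\sup_H\Delta_\lambda(H,\alpha)=\alpha(1-\alpha)$. That is, the best coverage that can be guaranteed over all hierarchies is $(1-\alpha)^2$. For $\alpha<1/2$, the supremum is the same over matrices with entries in $\{0,1\}$.

*Sketch of proof.* Algorithm 1 keeps each base interval with probability at least $1-\rho$, independently of $y$. A draw from the law of $y$ given $x$ achieves $(1-\alpha)^2$.

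For the lower bound, take generic base forecasts on a set of largest redundancy. Any coherent vector contradicts at least a proportion $\rho$ of them. Let the observation agree with them on a random basis of this set. The predictor must then give up some base forecasts without knowing which ones are wrong. Multiplying everything by a large observed factor makes longer intervals and offsets useless.

**Example 2.** Take a total and nine parts, with base coverage 90%. On the instances of Proposition 1, MinT has coverage close to 0 at all nodes. Algorithm 1 always achieves 81%, and no method can guarantee more than 82%. With 99 parts, the best guarantee lies between 89.1% and 89.12%.

**Remark 1.** The lower bounds also hold under the weaker constraints $\mathbb E|\widetilde C_i|\le\lambda\,\mathbb E[\ell_i]$. Indeed, they only involve nodes of base length 1. Replacing the intervals longer than $\lambda'$ by the points $\widetilde y_i+a_i$ loses at most $\lambda/\lambda'$ in coverage, and $\lambda'$ is arbitrary.

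## 4 Analysis of the coherent conformal algorithms

### 4.1 A Pythagorean inequality for coverage

The next inequality replaces knowledge of the conditional distribution.

**Lemma 1.** Let $p$ be the projection of $2c\mathbf 1$ onto $\Pi$ in the norm $\|\cdot\|_w$. For every $y\in V$,
$$\sum_{i=1}^m w_i\big((p_i-2c)\,\varphi_i(y)+c^2\big)\ \ge\ \|p-c\mathbf 1\|_w^2\ \ge\ 0 .$$

*Proof.* Since $\varphi(y)\in\Pi$, the projection satisfies $\langle p-2c\mathbf 1,\varphi(y)-p\rangle_w\ge0$. The left-hand side is therefore at least $\langle p-2c\mathbf 1,p\rangle_w+c^2=\|p-c\mathbf 1\|_w^2$. ∎

Given $(x,y)$, the product $p_i\varphi_i(y)$ is the probability of the left-hand side of (1). Thus a weighted base coverage $c$ becomes a weighted coherent coverage of at least $c^2$. The weight updates transfer this bound to every node.

**Remark 2.** If $c\ge1/2$ and some coherent vector lies in all the base intervals, then $p=\mathbf 1$. Algorithm 2 then leaves all intervals unchanged.

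### 4.2 Efficiency results: i.i.d. data

For $\delta\in(0,1)$, let
$$\varepsilon=\sqrt{\frac{8\ln(2m/\delta)}{T_{\rm estim}}}+\sqrt{\frac{\ln(2m/\delta)}{2T_{\rm calib}}}+\frac1{T_{\rm calib}} .$$

**Theorem 2.** For i.i.d. data, Algorithm 3 satisfies $\mathbb P(y_i\in\widetilde C_i)\ge1-\alpha$ for all $i$.

Suppose further that, given the training set, each base interval has coverage at least $c$, where
$$c\,\max\{c,1-\rho\}\ge1-\alpha+\varepsilon.\tag{2}$$
Then, with probability at least $1-\delta$, we have $|\widetilde C_i(x)|\le|\widehat C_i(x)|$ for all $i$ and $x$.

Up to the term $\varepsilon$, a base level $\sqrt{1-\alpha}$ thus always suffices. By Theorem 1(c), no smaller base level suffices for all hierarchies.

The base intervals may exploit the hierarchy separately at each node. Fix a regressor $\widehat\mu$. A *candidate* for node $i$ is an interval
$$(P\widehat\mu(x))_i+[a,a+L],\qquad\text{where } PH=H .$$
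This covers the identity and all projections onto $V$. Let $L_i^\star(u)$ be the infimum of the lengths of candidates with coverage at least $u$.

**Corollary 1.** There is a universal constant $K_0$ with the following property. Take an additional sample of size $T_0$ and set
$$\varepsilon_0=K_0\sqrt{\big(m-n+\ln(m/\delta)\big)/T_0}.$$
Let $c$ satisfy (2) and $c+2\varepsilon_0\le1$. As base interval of each node, use a shortest candidate with empirical coverage at least $c+\varepsilon_0$ on this sample. Then, with probability at least $1-2\delta$, Algorithm 3 satisfies
$$\forall i\in[m],\ \forall x,\qquad|\widetilde C_i(x)|\le L_i^\star(c+2\varepsilon_0).$$

This is a distribution-free counterpart of Theorem 4 of Principato et al. (2026a). It involves no covariance matrix, and each node is compared with its own best projection.

### 4.3 Efficiency results: arbitrary sequences

At round $t$, a nonempty set $V_t\subseteq\mathbb R^m$ and base intervals are revealed. They may depend on the past in any way. So may the observation $y_t\in V_t$, provided that it is chosen without seeing the draw of round $t$. Algorithm 2 uses $V_t$ in place of $V$. This covers changing hierarchies, as well as sign, integrality and nonlinear constraints.

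Let $\widehat c_i$ and $\widetilde c_i$ be the frequencies of the events $y_{t,i}\in\widehat C_{t,i}$ and $y_{t,i}\in\widetilde C_{t,i}$ over $T$ rounds.

**Theorem 3.** Algorithm 2 preserves every length. With probability at least $1-\delta$,
$$\forall i\in[m],\qquad\widetilde c_i\ \ge\ \widehat c_i^{\,2}-(\widehat c_i-c)^2-\sqrt{\frac{2\ln m}{T}}-\sqrt{\frac{\ln(m/\delta)}{2T}} .$$
If $V_t=V$ for all $t$, Algorithm 1 likewise achieves $\widetilde c_i\ge(1-\rho)\,\widehat c_i-\sqrt{\ln(m/\delta)/(2T)}$.

For instance, run any online conformal method with long-run coverage $c=\sqrt{1-\alpha}$ at each node. Algorithm 2 then returns coherent forecasts with long-run coverage at least $1-\alpha$ at every node. Base intervals equal to $\emptyset$ or $\mathbb R$ are handled by returning $\{\widetilde y_{t,i}\}$ or $\mathbb R$.

### 4.4 Centered intervals

Implication (1) remains true if $\Gamma_i(L)$ is replaced by $[\widetilde y_i-L,\widetilde y_i+L]$. All the upper bounds therefore hold for centered intervals, with lengths doubled. No smaller factor preserves the coverage $c^2$.

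**Theorem 4.** Let $c=1-\alpha\in(0,1)$, $\lambda\in(0,2)$, $\kappa\in(0,1)$ and $\varepsilon>0$. There are a matrix $H$ and an $\alpha$-valid instance with base lengths 1 such that every coherent predictor satisfies
$$\min_i\mathbb P\big(|y_i-\widetilde y_i|\le\lambda/2\big)\ \le\ \max_{k\ge1}\ c^{k+1}\Big(1-\tfrac12\kappa(1-\kappa)^k\Big)+\varepsilon .$$
For $\kappa=1/2$, the maximum is at most $\max\{7c^2/8,c^3\}<c^2$. For $\kappa=\sqrt\alpha\le1/2$, it is at most $1-\sqrt\alpha/8$.

The worst-case miscoverage is thus below $2\alpha$ at $\lambda=2$, and of order at least $\sqrt\alpha$ for every $\lambda<2$.

**Practical implementation.** The distribution in Algorithm 1 can be computed in polynomial time (Cunningham, 1984).

For Algorithm 2, the Frank–Wolfe method applies to $\frac12\|p-2c\mathbf 1\|_w^2$, whose curvature constant on $\Pi$ is at most 1. After $O(1/\zeta)$ linear optimizations, it yields an explicit mixture $p$ with $\langle p-2c\mathbf 1,z-p\rangle_w\ge-\zeta$ for all $z\in\Pi$ (Jaggi, 2013, Theorem 2). Lemma 1 and the subsequent coverage bounds then lose only $\zeta$.

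Each linear optimization maximizes a weighted count of intervals hit by a coherent vector. For a tree with values in $\{0,\dots,M\}$, dynamic programming does so in $O(mM^2)$ operations: store the best count of each subtree for each value of its root, and merge children one at a time. For general $H$, this subproblem is NP-hard (Amaldi and Kann, 1995).

## 5 Discussion and future work

Without assumptions, coherence has a price of order $\min\{\alpha,\rho\}$. It is small for trees with many children per node, and never exceeds a doubling of the miscoverage.

Several questions remain open. For a given hierarchy of large redundancy, Theorem 1(a) determines the price only up to a factor 3. We do not show that the finite-sample error terms are optimal. Our point forecasts are randomized, and are not designed to minimize squared errors. Finally, the analysis is a worst-case one, and the algorithms remain to be evaluated on real data.

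## Appendices

Appendix A proves Theorem 1. Appendix B proves Theorems 2 and 3 and Corollary 1. Appendix C proves Theorem 4, and Appendix D proves Proposition 1 and the claims of Example 1.

## A Proof of the main result (Theorem 1)

### A.1 Upper bound

**Lemma 2.** Let $S\subseteq[m]$ and $r\in[0,1]$ be such that $r(A)\le r$ for all nonempty $A\subseteq S$. There is a random independent set $I\subseteq S$ with $\mathbb P(i\in I)=1-r$ for all $i\in S$.

*Proof.* By Edmonds (1970), the convex hull of the indicator vectors of the independent subsets of $S$ is
$$\Big\{z\in[0,\infty)^S:\ \sum_{i\in A}z_i\le\mathrm{rk}(A)\ \text{ for all }A\subseteq S\Big\}.$$
By assumption, the constant vector $1-r$ belongs to this set. ∎

In Algorithm 1, we have $\widetilde y_i=\widehat y_i$ for $i\in I$, and $I$ is drawn independently of $(x,y)$. By (1), each coverage is at least $(1-\alpha)(1-\rho)$.

Alternatively, draw $\widetilde y$ from the conditional law of $y$ given $x$, and return $\Gamma_i(\ell_i)$. By (1) and Jensen's inequality, each coverage is at least
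$$\mathbb E\big[\mathbb P(y_i\in\widehat C_i\mid x)^2\big]\ge(1-\alpha)^2 .$$
The better of these two predictors gives $\Delta_\lambda\le D$.

### A.2 Reduction to exact agreements

**Lemma 3.** Let $g\in\mathbb R^m$, let $Y$ be a random vector with finite support in $V$, and let $w$ be a probability vector on a set $S\subseteq[m]$. Let $\pi\in(0,1]$ satisfy $\pi\,\mathbb P(Y_i\ne g_i)\le\alpha$ for all $i\in S$. Then, for every $\lambda\ge1$,
$$\Delta_\lambda(H,\alpha)\ge\pi(1-\theta)-\alpha,\qquad\text{where}\quad\theta=\max_{v\in V}\sum_{i\in S}w_i\,\mathbb P(Y_i=v_i).$$

*Proof.* Let the real feature $x$ be independent of $Y$. It equals 0 with probability $1-\pi$ and is otherwise uniform on $[-R,R]$. Set $y=xY$. For $i\in S$, let $\widehat C_i=xg_i+[-1/2,1/2]$. For $i\notin S$, let $\widehat C_i$ contain all possible values of $y_i$. This instance is $\alpha$-valid.

Fix a coherent predictor obeying the length constraint, and condition on $U$. Define
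$$E(x)=\big\{(i,z)\in S\times\mathrm{supp}(Y):\ xz_i\in\widetilde C_i(x)\big\}.$$
Call a set $E$ of such pairs *realizable* if some $v\in V$ has $v_i=z_i$ for all $(i,z)\in E$. When $E(x)$ is realizable, the $w$-average of the coverages given $x$ is at most $\theta$.

When $E$ is not realizable, the quantity
$$\gamma_E=\inf_{v\in V}\ \max_{(i,z)\in E}|v_i-z_i|$$
is positive. Indeed, it is the distance from a point of $\mathbb R^E$ to a linear subspace that does not contain it.

Suppose that $E(x)=E(x')=E$ with $x\ne x'$. For $(i,z)\in E$, we have $|xz_i-\widetilde y_i(x)-a_i|\le\lambda$, and the same inequality holds at $x'$. Subtracting gives
$$\left|z_i-\frac{\widetilde y_i(x)-\widetilde y_i(x')}{x-x'}\right|\le\frac{2\lambda}{|x-x'|}.$$
The difference quotient belongs to $V$, so $|x-x'|\le2\lambda/\gamma_E$.

Hence the values of $x$ for which $E(x)$ is not realizable have Lebesgue measure at most $2\lambda\sum_E1/\gamma_E$. This finite sum over non-realizable sets depends neither on $R$ nor on the predictor. The average coverage is therefore at most
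$$1-\pi+\pi\theta+\frac\lambda R\sum_E\frac1{\gamma_E}.$$
Integrate over $U$, bound the smallest coverage by the average, and let $R\to\infty$. ∎

### A.3 Lower bound for every hierarchy

We use two auxiliary objects.

*A generic vector.* For each dependent set $A$, the vectors that agree on $A$ with some coherent vector form a proper subspace of $\mathbb R^m$. Choose $g$ outside these finitely many subspaces. Then
$$\forall v\in V,\qquad\{i:v_i=g_i\}\ \text{ is independent}.\tag{3}$$

*A diffuse vector.* As $H$ has no null row, some $u\in V$ has no null coordinate. Let $W$ be uniform on $[N]$. Then $\mathbb P(Wu_i=v_i)\le1/N$ for all $i$ and $v$.

Lemma 3 with $Y=Wu$, $\pi=\alpha$ and $N\to\infty$ gives $\Delta_\lambda\ge0$. This proves the lower bound $(1-2\rho)D$ when $\rho>1/2$.

Call $S$ *balanced* if $r(A)\le r(S)$ for all nonempty $A\subseteq S$. When $\rho\le1/2$, it suffices to apply the next lemma to a set of redundancy $\rho$.

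**Lemma 4.** If $S$ is balanced and $r=r(S)\in(0,1/2]$, then
$$\Delta_\lambda(H,\alpha)\ge(1-2r)(1-\alpha)\min\{\alpha,r\}.$$

*Proof.* Draw $I$ as in Lemma 2. Since $\mathbb E|I|=\mathrm{rk}(S)$, the set $I$ is almost surely a maximal independent subset of $S$. For each value of $I$, fix a vector $Y^0\in V$ that agrees with $g$ on $I$. By (3), it agrees with $g$ nowhere else in $S$. Thus $\mathbb P(Y^0_i=g_i)=1-r$ for $i\in S$.

Let $v\in V$. The probability $\mathbb P(Y^0_i=v_i)$ equals $1-r$ if $v_i=g_i$, and is at most $r$ otherwise. By (3), the first case occurs for at most a proportion $1-r$ of $S$. As $r\le1/2$,
$$\frac1{|S|}\sum_{i\in S}\mathbb P(Y^0_i=v_i)\le(1-r)^2+r^2 .$$
We apply Lemma 3 with uniform weights on $S$.

If $\alpha\le r$, take $Y=Y^0$ and $\pi=\alpha/r$. This gives $\Delta_\lambda\ge2\alpha(1-r)-\alpha=\alpha(1-2r)$.

If $\alpha>r$, take $\pi=1$. Let $Y=Y^0$ with probability $(1-\alpha)/(1-r)$, and $Y=Wu$ otherwise. Then $\mathbb P(Y_i\neq g_i)\le\alpha$ on $S$. Letting $N\to\infty$ gives
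$$\Delta_\lambda\ge1-\alpha-\frac{1-\alpha}{1-r}\big((1-r)^2+r^2\big)=(1-\alpha)\,r\,\frac{1-2r}{1-r}.$$
Both bounds imply the claim. ∎

**Proof of (a).** If $\rho\le1/3$, then $1-2\rho\ge1/3$ and we are done. Otherwise, let $S$ be minimal for inclusion among the sets with $r(S)\ge1/4$. It is balanced. We check that $r(S)\le1/3$, writing $k=|S|-\mathrm{rk}(S)$.

- If $k=1$, then $|S|\ge3$, because no row is null and no two rows are proportional.
- If $k\ge2$, removing a node and using minimality gives $(k-1)/(|S|-1)<1/4$. Hence $|S|\ge4k-2\ge3k$.

Since $\alpha\le1/4\le r(S)$, Lemma 4 yields $\Delta_\lambda\ge\alpha(1-\alpha)/3=D/3$. ∎

### A.4 Exact values

**Proof of (b).** Here $\rho=1-n/m$, and the assumption on $\alpha$ reads $(1-\alpha)m\le n-1$.

For each set $I$ of size $n-1$, choose $y^I\in V$ that agrees with $g$ on $I$. Choose also a nonzero $u^I\in V$ that vanishes on $I$. Since any $n$ rows are independent, $u^I$ vanishes nowhere else.

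With probability $(1-\alpha)m/(n-1)$, draw $I$ uniformly and set $Y=y^I+Wu^I$. Otherwise, set $I=\emptyset$ and $Y=Wu$. Each node belongs to $I$ with probability $1-\alpha$, in which case $Y_i=g_i$. Given $I$, each coordinate outside $I$ is uniform on $N$ values. Therefore
$$\mathbb P(Y_i=v_i)\le(1-\alpha)\,\mathbb 1\{v_i=g_i\}+1/N .$$
By (3), uniform weights on $[m]$ give $\theta\le(1-\alpha)n/m+1/N$. Lemma 3 with $\pi=1$ and $N\to\infty$ yields $\Delta_\lambda\ge(1-\alpha)\rho=D$. ∎

**Proof of (c).** Apply (b) to a generic $H_{\rm sub}$ with $n=\lceil(1-\alpha)m\rceil+1$. As $m\to\infty$, we have $\rho\to\alpha$. This proves the first claim.

We now construct matrices with entries in $\{0,1\}$, assuming $c=1-\alpha>1/2$. Let $K=N^3$. The leaves are the pairs $(j,k)\in[N]\times[K]$. Let $S$ be the set of words $z\in[K]^N$ in which some letter $g_z$ fills at least $cN$ positions. This letter is unique. To each $z\in S$ corresponds one aggregate, the sum of the leaves $(j,z_j)$ over $j\in[N]$.

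Draw $J$ uniformly in $[N]$. Let $Y$ be the coherent vector with value $k\,\mathbb 1\{j=J\}$ at the leaf $(j,k)$. Then $Y_z=z_J$, so $\mathbb P(Y_z\ne g_z)\le\alpha$ for $z\in S$.

To define the weights, fix $c'\in(c,1)$. Let $G,W_1,\dots,W_N$ be uniform on $[K]$, and let $\xi_1,\dots,\xi_N$ be Bernoulli variables of mean $c'$. All these variables and $J$ are independent. Set $Z_j=G$ if $\xi_j=1$, and $Z_j=W_j$ otherwise. Let $w$ be the law of $Z$ given $Z\in S$. By the law of large numbers, $\mathbb P(Z\in S)\to1$ as $N\to\infty$.

Every coherent vector has the form $v_z=F(z)=\sum_jf_j(z_j)$ on $S$, and this formula defines $F$ on all words. We claim that
$$\mathbb P\big(F(Z)=G\big)\le c'+1/K.\tag{4}$$
First, $F(W)=G$ has probability at most $1/K$, as $W=(W_j)_j$ is independent of $G$. Now condition on values of $G$ and $W$ with $F(W)\ne G$. The event in (4) reads
$$\sum_j\xi_j\big(f_j(G)-f_j(W_j)\big)=G-F(W)\neq0 .$$
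It is impossible if all coefficients vanish. Otherwise, it determines one $\xi_j$ given the others, and so has probability at most $\max\{c',1-c'\}=c'$. This proves (4).

Let $\bar\xi$ be the average of the $\xi_j$. Since $\mathbb E|\bar\xi-c'|\le1/(2\sqrt N)$,
$$\mathbb P\big(F(Z)=G,\ \xi_J=1\big)=\mathbb E\big[\bar\xi\,\mathbb 1\{F(Z)=G\}\big]\le c'\Big(c'+\frac1K\Big)+\frac1{2\sqrt N}.$$
The $W_j$ are distinct except with probability at most $N^2/K=1/N$. When they are distinct, at most one of them equals $F(Z)$. Hence $\mathbb P(F(Z)=W_J)\le2/N$.

Adding the two bounds gives $\mathbb P(F(Z)=Z_J)\le c'^2+o(1)$, uniformly in $F$. Dividing by $\mathbb P(Z\in S)$ gives $\theta\le c'^2+o(1)$. Apply Lemma 3 with $\pi=1$, let $N\to\infty$, and then let $c'\downarrow c$. The resulting lower bounds tend to $c-c^2=\alpha(1-\alpha)$. ∎

## B Proofs of the efficiency results (Theorems 2 and 3, Corollary 1)

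We use two standard results (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2 and Lemma A.7).

- For losses in an interval of length $L$, exponential weights have regret at most $\ln(m)/\eta+\eta TL^2/8$.
- *Hoeffding–Azuma inequality.* Consider $T$ adapted variables with values in an interval of length $L$. With probability at least $1-\delta$, their average exceeds the average of their conditional means by at most $L\sqrt{\ln(1/\delta)/(2T)}$. The same holds in the other direction.

In Algorithm 2, the $d_{t,i}$ lie in an interval of length $\max\{2c,1\}\le2$. Lemma 1, whose proof uses no property of the set $V$, gives $\sum_iw_{t,i}d_{t,i}\ge0$. The regret bound thus yields, for every sequence,
$$\forall i\in[m],\qquad\frac1T\sum_{t=1}^Td_{t,i}\ge-\sqrt{\frac{2\ln m}T}.\tag{5}$$

**Proof of Theorem 3.** Inequality (5) reads
$$\frac1T\sum_{t=1}^Tp_{t,i}\,\varphi_{t,i}(y_t)\ge2c\,\widehat c_i-c^2-\sqrt{\frac{2\ln m}T},$$
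where $2c\,\widehat c_i-c^2=\widehat c_i^{\,2}-(\widehat c_i-c)^2$.

By (1), the coverage indicator at round $t$ is at least $\varphi_{t,i}(\widetilde y_t)\varphi_{t,i}(y_t)$. Given the past, $V_t$, the base intervals and $y_t$, this product has mean $p_{t,i}\varphi_{t,i}(y_t)$. For Algorithm 1, its conditional mean is at least $(1-\rho)\varphi_{t,i}(y_t)$. In both cases, the Hoeffding–Azuma inequality and a union bound over $i$ conclude the proof. ∎

**Proof of Theorem 2.** Given the training and estimation sets, the calibration scores and the test score of node $i$ are i.i.d. By exchangeability, the test score is at most $q_i$ with probability at least $1-\alpha$. As the $\Gamma_i(L)$ are nested, this event implies $y_i\in\widetilde C_i$.

We turn to efficiency. Let $\psi_i$ be the probability, given the training and estimation sets, that $y_i$ and $\widetilde y_i$ both lie in $\widehat C_i$ at a new point. If $c\le1-\rho$, then $\psi_i\ge c(1-\rho)$.

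Otherwise, $\psi_i$ is the average over the estimation rounds of
$$\psi_{t,i}=\mathbb E\big[p_{t,i}\,\varphi_{t,i}(y_t)\mid\text{past}\big],$$
because $w_t$ depends only on the past and the data are i.i.d. As the base coverage is at least $c$, we have $\mathbb E[d_{t,i}\mid\text{past}]\le\psi_{t,i}-c^2$. Combine (5) with the Hoeffding–Azuma inequality for $L=2$. With probability at least $1-\delta/2$,
$$\forall i\in[m],\qquad\psi_i\ge c^2-\sqrt{8\ln(2m/\delta)/T_{\rm estim}} .$$

By (1), each calibration score of node $i$ is nonpositive with conditional probability at least $\psi_i$. Apply Hoeffding's inequality and (2). With overall probability at least $1-\delta$, every node has at least $T_{\rm calib}(1-\alpha)+1$ nonpositive scores. This count is an integer, hence at least $\lceil(T_{\rm calib}+1)(1-\alpha)\rceil$. Thus $q_i\le0$ and $|\widetilde C_i|\le\ell_i$ for all $i$. ∎

**Proof of Corollary 1.** The rows of $Q=[H_{\rm sub},\ -\mathrm{Id}_{m-n}]$ span the left kernel of $H$. Hence $PH=H$ if and only if $P=\mathrm{Id}_m+BQ$ for some matrix $B$. The coverage events of the candidates of node $i$ are therefore
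$$\big\{a\le y_i-\widehat\mu_i(x)-b^\top Q\widehat\mu(x)\le a+L\big\},\qquad b\in\mathbb R^{m-n}.$$
A shortest empirically feasible candidate exists, since each choice of the points to be covered defines a feasible and bounded linear program.

These events are intersections of two half-spaces for the vector $(y_i-\widehat\mu_i(x),Q\widehat\mu(x))\in\mathbb R^{m-n+1}$. They form a class of VC dimension $O(m-n)$. Over a class of VC dimension $h$, empirical and true probabilities differ by $O\big(\sqrt{(h+\ln(1/\delta))/T_0}\big)$ uniformly, with probability at least $1-\delta$ (Boucheron et al., 2005, Section 3).

By a union bound over the nodes, all deviations are at most $\varepsilon_0$ with probability at least $1-\delta$. On this event, the selected candidates have coverage at least $c$. Every candidate with coverage at least $c+2\varepsilon_0$ is empirically feasible, so $\ell_i\le L_i^\star(c+2\varepsilon_0)$. Theorem 2 concludes the proof. ∎

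## C Proof of the lower bound for centered intervals (Theorem 4)

**Construction.** Fix $c'\in(c,1)$ and integers $N,K\ge2$. Choose $\tau>0$ such that $N\tau\le1/2$ and $2-2N\tau>\lambda$. Consider the following independent variables, where $j\in[N]$:

- $G$, uniform on $\{4,8,\dots,4K\}$, and $\sigma$, uniform on $\{-1,1\}$;
- $W_j$, uniform on $\{2/\tau,4/\tau,\dots,2K/\tau\}$;
- $\xi_j$ and $B_j$, Bernoulli with respective means $c'$ and $\kappa$.

Set
$$Z_j=\xi_j(G+\sigma B_j)+(1-\xi_j)W_j .$$
Let $\Omega$ be the finite set of outcomes with $\sum_j\xi_j\ge cN$. The hierarchy has $N$ leaves, and $H_{\rm sub}$ has one row $Z(\omega)$ for each $\omega\in\Omega$.

There are no features. The observation is $y=He_J$, with $J$ uniform on $[N]$. The base interval of node $\omega$ has endpoints $G(\omega)$ and $G(\omega)+\sigma(\omega)$. It covers whenever $\xi_J(\omega)=1$. The leaves receive the interval $[0,1]$. This instance is $\alpha$-valid.

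**Analysis.** Given $U$, a coherent forecast is $H\beta$ for a fixed $\beta\in\mathbb R^N$. Weight the nodes of $\Omega$ proportionally to their probabilities. The average coverage is then at most $\mathbb P(|X|\le\lambda/2)/\mathbb P(\Omega)$, where
$$X=Z_J-\sum_j\beta_jZ_j$$
and $J$ is independent of the other variables. Let $A=\{j:|\beta_j|\ge\tau\}$ and $k=|A|$. We condition on $J$ and $\xi$, and distinguish four exhaustive cases.

1. *Some $j$ in the symmetric difference $A\triangle\{J\}$ has $\xi_j=0$.* The coefficient of $W_j$ in $X$ is $-\beta_j$ if $j\ne J$, and $1-\beta_J$ if $j=J$. Its modulus is at least $\tau$. As $W_j$ varies, the values of $X$ are at least $2>\lambda$ apart. The conditional coverage is at most $1/K$.

2. *$A=\emptyset$ and $\xi_J=1$.* The coefficient of $G$ is $1-\sum_j\beta_j\xi_j\ge1/2$. The conditional coverage is again at most $1/K$.

3. *$J\in A$, and $\xi_j=1$ on $A\setminus\{J\}$.* This case has probability $(k/N)\,c'^{\,k-1}\le1/(N(1-c'))$.

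4. *$A\ne\emptyset$, $J\notin A$, and $\xi_j=1$ on $A\cup\{J\}$.* This case has probability at most $c'^{\,k+1}$. With conditional probability $\kappa(1-\kappa)^k$, we have $B_J=1$ and $B_j=0$ on $A$. The coefficient of $\sigma$ is then $1-\sum_{j\notin A}\beta_j\xi_jB_j\ge1-N\tau$. Flipping $\sigma$ moves $X$ by more than $\lambda$, so at most one of the two signs is covered.

Hence, for every $\beta$,
$$\mathbb P\big(|X|\le\lambda/2\big)\le\frac1K+\frac1{N(1-c')}+\max_{k\ge1}\ c'^{\,k+1}\Big(1-\tfrac12\kappa(1-\kappa)^k\Big).$$
We have $\sup_k|c'^{\,k+1}-c^{k+1}|\to0$ as $c'\downarrow c$, and $\mathbb P(\Omega)\to1$ as $N\to\infty$. Choosing $c'$ close to $c$, and then $N$ and $K$ large, proves the main bound.

For $\kappa=1/2$, the term $k=1$ equals $7c^2/8$, and the other terms are at most $c^3$.

For $\kappa=\sqrt\alpha\le1/2$, there are two cases. If $k\le1/\kappa$, then $(1-\kappa)^k\ge1/4$, and the term is at most $1-\sqrt\alpha/8$. If $k>1/\kappa$, then $c^{k+1}\le e^{-\sqrt\alpha}\le1-\sqrt\alpha/2$. ∎

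## D Proofs of Proposition 1 and Example 1

**Proof of Proposition 1.** Here $V=h^\perp$ with $h=(1,\dots,1,-1)^\top$. Let $x$ be uniform on $[-R,R]$ and $J$ uniform on $[m]$, independently. Set
$$\widehat y=xe_1,\qquad y=x(e_1-h_Je_J)\in V,\qquad\widehat C_i=\widehat y_i+[-1/2,1/2].$$
Only node $J$ can be missed, so the instance is $(1/m)$-valid. The residual $-xh_Je_J$ is bounded and symmetric, with covariance matrix $\frac{R^2}{3m}\mathrm{Id}_m$.

Every projection onto $V$ has the form $P=\mathrm{Id}_m-uh^\top$ with $h^\top u=1$. Then
$$y-P\widehat y=x(u-h_Je_J).$$
Some node has $|u_i|\ge1/m$. On the event $J\ne i$, its residual $xu_i$ falls in a given interval of length $\lambda$ with conditional probability at most $m\lambda/(2R)$. Its coverage is thus at most $1/m+m\lambda/(2R)$.

MinT is here the orthogonal projection, for which $u=h/m$. Every coordinate of $u-h_Je_J$ then has modulus at least $1/m$. All coverages are thus at most $m\lambda/(2R)$. Taking $R$ large concludes the proof. ∎

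**Proof of the claims of Example 1.** For a total and its parts, the only dependent set is $[m]$, which has rank $m-1$. Thus $\rho=1/m$.

In a tree, a node with its $b$ children has redundancy $1/(b+1)$. For the upper bound, fix a nonempty set $S$. Call a node of $S$ *full* if its strict descendants in $S$ cover all its leaves.

The nodes of $S$ that are not full are independent. Indeed, suppose that a nontrivial combination of them vanishes, and take a highest node with a nonzero coefficient. One of its leaves is covered by no other node with a nonzero coefficient, a contradiction. Hence $|S|-\mathrm{rk}(S)$ is at most the number $f$ of full nodes.

Each full node has at least $b$ maximal strict descendants in $S$. These sets are disjoint for distinct full nodes, and none of them contains a highest node of $S$. Thus $bf<|S|$, which gives $r(S)<1/b$. ∎
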